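\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Logarithmic sequence length for JC and K2P tree mixtures below the Kesten--Stigum bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trees in a 2-tree Jukes--Cantor or Kimura 2-parameter mixture are known to be generically identifiable, but this says nothing about how much data is needed to find them. Suppose edge lengths lie in a fixed positive range, internal edges are bounded strictly below the Kesten--Stigum bound, and each tree carries at least a fixed fraction of the sites. We prove that any two binary trees on $n$ taxa can then be recovered exactly from $O(\log n)$ sites, which is the optimal order even for one tree. The trees may be arbitrarily similar, no parameter need be generic, and every site may have its own edge lengths. For any fixed number of trees, under the same assumptions, $O(\log n)$ sites give the exact set of displayed quartets and each tree to within a bounded number of TBR moves. They give the exact trees when these are more than a constant number of moves apart. In general, exact recovery of three trees is impossible. The method runs in polynomial time if, on each tree, a fixed fraction of the sites share short, discretized edge lengths.
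\end{abstract}

\section{Introduction}

Identifiability of a model means that its parameters can be found from unlimited data. Genetic sequences are short, however, and are compared across very many taxa. Once a phylogenetic model is known to be identifiable, one therefore wants to know how the required sequence length grows with the number $n$ of taxa.

For a single tree there is a well-known answer. With edge lengths in a fixed range, polynomially many sites suffice \cite{ESSW}. Steel conjectured that $O(\log n)$ sites are enough if the edges are shorter than the Kesten--Stigum bound. Mossel \cite{Mossel} proved this for balanced trees, and Daskalakis, Mossel, and Roch \cite{DMR} proved it for all trees with discretized edge lengths. Further developments include \cite{MHR,Roch,RochSly}.

Horizontal transfer and incomplete lineage sorting produce alignments whose sites come from different trees. Most theoretical work on such mixtures concerns identifiability. Under the 2-state symmetric and Kimura 3-parameter models, mixtures on different trees can coincide \cite{MS,SV}. For the Jukes--Cantor (JC) and Kimura 2-parameter (K2P) models, Allman, Petrovi\'c, Rhodes, and Sullivant \cite{APRS} used linear invariants to show that the trees of a 2-tree mixture are generically identifiable. Later papers treat three JC classes \cite{LS}, other group-based models \cite{HS}, many trees with a common substructure \cite{RS,KS}, and the mimicking of one tree by others \cite{ARS}.

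These results give no bounds on sequence length. Mossel and Roch \cite{MR} showed that mixtures of general time-reversible models can be reconstructed from polynomially many sites when the leaves of the trees are labelled independently at random. Such trees are so different that each site can be assigned to its tree. They point to mixtures of similar trees as an important open problem \cite[Remark 2.3]{MR}. This is the case that arises from a transfer event, where the trees differ by a single rearrangement, possibly far from every leaf, and there may be no way to sort the sites.

\medskip

We address this problem for the JC and K2P models, with the optimal order of sequence length. Our assumptions are that edge lengths lie in a fixed positive range, that internal edges are bounded strictly below the Kesten--Stigum bound (about $0.26$ substitutions per site for JC), and that each tree carries at least a fixed fraction of the sites. Within these limits the edge parameters may change arbitrarily from site to site.

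We prove that $O(\log n)$ sites then determine \emph{any} two binary trees exactly. For any fixed number $r$ of trees, they determine which 2-colored systems of disjoint paths are displayed by at least one of the trees. These systems include the quartets. Each tree is also found to within a bounded number of tree bisection and reconnection (TBR) moves, and all are found exactly if they are more than a constant number of moves apart. Randomly labelled trees meet this last condition with probability tending to 1.

The main step is a form of identifiability that is uniform in $n$. For instance, under our assumptions, 2-tree mixtures on different pairs of trees are at total variation distance at least a constant. The invariants of \cite{APRS} do not show this, since their values decay exponentially with the depth at which the trees differ. We instead evaluate linear invariants on estimated ancestral states of the clades common to a group of similar trees. We show that invariants supported on boundedly many vertices always suffice, and that sites from trees outside the group can be filtered out.

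Several ingredients are borrowed. The invariants are those of Lake \cite{Lake}, extended to larger trees as in \cite{HP}. Their use when edge lengths vary across sites goes back to \cite{Lake,SV,Steel}. The ancestral estimator is Mossel's recursive majority \cite{Mossel}. Separating two trees by averaging many local statistics is the approach of \cite{SS,MR}, and Roch and Sly \cite{RochSly} applied it to ancestral states.

\medskip

Section \ref{sec:prelim} sets out the models and the combinatorial notions we need, and Section \ref{sec:inv} develops linear invariants for ancestral states. Section \ref{sec:sep} proves the uniform separation result, Theorem \ref{thm:sep}. The main result, Theorem \ref{thm:main}, is deduced in Section \ref{sec:rec}. Section \ref{sec:limits} shows that neither the order $\log n$ nor the bound on internal edges can be improved. It also shows that for K2P mixtures with unrestricted numbers of classes and weights, the path systems are all that can be identified about the set of trees.

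\medskip

Our constants are far too large for practical use, and the arguments do not extend to models without Lake's invariants. We obtain polynomial running time only when each tree has a class of sites to which the algorithm of \cite{DMR} applies. We do not address running time beyond that case.

\section{Preliminaries}\label{sec:prelim}

Trees are unrooted and binary, with leaves labelled by $[n]$, $n\ge4$. We direct edges away from leaf $n$.

Identify the nucleotides with the multiplicative group $G=\{\pm1\}^2$, and write a state as $(s,t)$. In the K2P model on $T$, the state $X_n$ is uniform, and $X_y=X_x\xi_e$ for each edge $e=(x,y)$. The $\xi_e=(\sigma_e,\tau_e)$ are independent of each other and of $X_n$, with
$$\E\sigma_e=\E\tau_e=a_e,\qquad \E\sigma_e\tau_e=c_e.$$
These are the usual Fourier parameters. The JC model is the case $a_e=c_e$.

Fix $0<\eta\le\theta<1$. Parameters on $T$, and the leaf distribution they give, are \emph{regular} if
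\begin{gather*}
a_e\ge\theta\ \text{ on internal edges},\\
a_e\ge\eta\ \text{ and }\ c_e\le1-\eta\ \text{ on all edges}.
\end{gather*}
Until Section \ref{sec:limits} we assume the Kesten--Stigum condition $\theta>1/\sqrt2$.

\begin{defn}
Let $\cT$ be a set of trees. A \emph{regular mixture} on $\cT$ is a distribution $\sum_{T\in\cT}\pi_TP_T$, where $P_T$ is any average of regular distributions on $T$. The $\pi_T$ are its \emph{weights}.

A \emph{$\pi$-alignment} on $\cT$ consists of $k$ independent sites, each having a regular distribution on some tree of $\cT$, with every tree of $\cT$ used by at least $\pi k$ sites.
\end{defn}

The tree and parameters of each site are arbitrary and unobserved. An i.i.d.~sample from a regular mixture with weights at least $2\pi$ is, conditional on these hidden choices, a $\pi$-alignment except with probability $|\cT|e^{-2\pi^2k}$.

\smallskip

For a set $Y$ of leaves of even size, let $J_T(Y)$ be the set of edges having an odd number of elements of $Y$ on each side. We add sets by symmetric difference, so that $J_T$ is linear over $\mathbb F_2$. Since $T$ is binary, $J_T(Y)$ is a union of vertex-disjoint paths. Their endpoints form a perfect matching $M_T(Y)$ of $Y$.

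\begin{defn}
A \emph{path pattern}, or simply \emph{pattern}, is a pair $(Z,Z')$ of disjoint even sets of leaves, possibly empty. It is \emph{displayed} by $T$ if $J_T(Z)\cap J_T(Z')=\emptyset$, or equivalently if $Z$ is a union of pairs of $M_T(Z\cup Z')$. Its \emph{support} is then the set of vertices on the paths of $J_T(Z\cup Z')$.

We write $\cP(T)$ for the set of patterns displayed by $T$, and $\cP(\cT)=\bigcup_{T\in\cT}\cP(T)$.
\end{defn}

In particular, $(\{1,2\},\{3,4\})$ is displayed exactly when $T$ induces the quartet $12|34$. Our estimates will agree with the true set of trees in the following sense.

\begin{defn}
Sets of trees $\cT,\cT'$ are \emph{$K$-close} if $\cP(\cT)=\cP(\cT')$, and every tree lying in only one of the sets is within $K$ TBR moves of at least two trees of the other.
\end{defn}

\begin{lemma}\label{lem:close}
Suppose $\cT,\cT'$ are $K$-close. If both have at most two elements, or if the trees of $\cT$ are pairwise more than $2K$ TBR moves apart, then $\cT=\cT'$.
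\end{lemma}

\begin{IEEEproof}
In the second case the triangle inequality gives $\cT'\subseteq\cT$. A tree of $\cT\setminus\cT'$ would then be within $K$ moves of another tree of $\cT$, so there is none.

In the first case write the sets as unordered pairs $T_1,T_2$ and $T_3,T_4$, allowing repetition. Distinct pairs of binary trees have distinct restrictions to some set of at most six taxa \cite{MMS}, and a pattern on those taxa is displayed by a tree exactly when it is displayed by the restriction. So assume $n\le6$ and that the pairs differ. They agree on every four taxa. By \cite[Proposition 19]{APRS} this forces $n=6$ and, after relabelling,
\begin{align*}
T_1&=\{12|3456,\ 123|456,\ 1234|56\},\\
T_2&=\{13|2456,\ 123|456,\ 1235|46\},\\
T_3&=\{13|2456,\ 123|456,\ 1234|56\},\\
T_4&=\{12|3456,\ 123|456,\ 1235|46\}.
\end{align*}
The matchings of $[6]$ given by $T_1,T_3,T_4$ are $\{12,34,56\}$, $\{13,24,56\}$, and $\{12,35,46\}$. Thus $(\{3,4\},\{1,2,5,6\})$ lies in $\cP(\cT)\setminus\cP(\cT')$, a contradiction.
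\end{IEEEproof}

\smallskip

We use the Hoeffding--Azuma inequality in the following form. If $m$ variables with values in $[-1,1]$ each have conditional mean at most $x$ given the preceding ones, their average is at least $x+y$ with probability at most $e^{-my^2/2}$. The symmetric bound holds for lower tails.

\section{Linear Invariants for Ancestral States}\label{sec:inv}

A \emph{clade} of $T$ is either the single leaf $n$, or the rooted leaf-labelled tree formed by any other vertex and all its descendants. We write $X_A$ for the state at the root of a clade $A$. We first estimate $X_A$ in a way that depends only on $A$, and not on the rest of $T$ or on the edge parameters.

Choose $\ell$ so that $N=2^\ell-1$ satisfies $(N/2)^{1/2}\theta^\ell\ge2$. Define an odd $\pm1$-valued function $\varphi_A$ of signs on the leaves of $A$ as follows. If $A$ has a leaf at depth at most $\ell$, return the sign of the one with smallest label. Otherwise $A$ has $2^\ell$ subclades rooted at depth $\ell$. Discard the one containing the smallest label, and return the majority of the values of $\varphi$ on the other $N$.

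Apply this function separately to the two coordinates of the leaf states, and set
$$\hat X_A=(\varphi_A(s),\varphi_A(t)).$$
As $\varphi_A$ is odd, the error $\hat X_AX_A$ is a function of the $\xi_e$ inside $A$. Its two coordinates have the same mean, which we call $g_A$. The next lemma is a variant of a result in \cite{Mossel}. We include a proof that allows long pendant edges.

\begin{lemma}\label{lem:gain}
There is $\beta=\beta(\theta,\eta)\in(0,1]$ such that $g_A\ge\beta$ for every clade and all regular parameters.
\end{lemma}

\begin{IEEEproof}
Write the majority of $N$ signs as a multilinear polynomial. It is odd, nondecreasing in each variable on $[-1,1]^N$, and has coefficients of absolute value at most 1. Its linear coefficients all equal
$$\mu=2^{1-N}\binom{N-1}{(N-1)/2}\ge(2N)^{-1/2}.$$
Put $g_*=(\mu\theta^\ell/2^{N+1})^{1/2}$ and $\beta=\min(\eta^\ell,\ \theta^{2^{\ell+1}}\mu g_*)$.

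If $A$ has a leaf at depth at most $\ell$, then $g_A\ge\eta^\ell$. Otherwise the edges in its top $\ell$ levels are internal, and by induction the $N$ subclades used have values $g_1,\dots,g_N\ge\beta$. Let $g=\max g_i$. If $g\le g_*$, expanding the polynomial gives
$$g_A\ge\mu\theta^\ell\sum_ig_i-2^Ng^3\ge\tfrac12\mu\theta^\ell\sum_ig_i\ge\beta.$$

Suppose $g>g_*$, and let the root have sign $+1$. Declare each of the top edges open with probability $a_e$. Take $\sigma_e=1$ on open edges and a fair sign on the others, which gives the correct law. Given the open edges, the components not containing the root have independent fair signs. Given also these signs, the mean of $\varphi_A$ is the majority polynomial evaluated at $(\pm g_1,\dots,\pm g_N)$.

Replacing the arguments in the root component by $0$ cannot increase this value, and the result averages to zero. So each configuration of open edges contributes a nonnegative amount to $g_A$. With probability at least $\theta^{2^{\ell+1}}$ all the top edges are open, and replacing all arguments but the largest by $0$ shows the value is then at least $\mu g$. Hence $g_A\ge\beta$.
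\end{IEEEproof}

\smallskip

Now define three functions of a state,
$$w=st,\qquad u=\frac{s+t}2,\qquad v=\frac{s-t}2.$$
Here $w$ distinguishes purines from pyrimidines. We have $u=s\,\mathbf 1_{w=1}$ and $v=s\,\mathbf 1_{w=-1}$, so $uv=0$.

Given clades of $T$ whose leaf sets partition $[n]$, deleting everything below their roots leaves a \emph{reduced tree} $\bar T$, whose leaves we identify with these clades. To a pattern on these leaves we attach the observable statistic
$$\Lambda_{Z,Z'}=\prod_{A\in Z}u(\hat X_A)\prod_{A\in Z'}v(\hat X_A),$$
which takes values in $[-1,1]$. Let $\gamma=\beta\eta^4/16$.

\begin{prop}\label{prop:path}
For all regular parameters on $T$:
\begin{enumerate}
\item If $\bar T$ does not display $(Z,Z')$, then $\E\Lambda_{Z,Z'}=0$.
\item If $\Lambda_1,\dots,\Lambda_m$ are the statistics of patterns displayed by $\bar T$ with pairwise disjoint supports $V_1,\dots,V_m$, then
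$$\E[\Lambda_i\mid\Lambda_j,\ j\ne i]\ge\gamma^{|V_i|}.$$
\end{enumerate}
In particular, every $\Lambda_{Z,Z'}$ has nonnegative mean.
\end{prop}

\begin{IEEEproof}
Let $\Omega$ be the collection of values $w(X_x)$ over all vertices $x$ of $\bar T$. It determines $\omega_e=\sigma_e\tau_e$ on each edge of $\bar T$. Given $\Omega$, the $\xi_e$ on these edges and the errors $\hat X_AX_A$ are independent. The law of $\xi_e$ depends only on $\omega_e$, with
$$\E[\sigma_e\mid\omega_e=-1]=0,\quad \E[\sigma_e\mid\omega_e=1]=\frac{2a_e}{1+c_e}\ge\eta.$$

Let $Y=Z\cup Z'$. Averaging over the errors replaces $u(\hat X_A)$ by $g_Au(X_A)$, and likewise for $v$. Also $\prod_{A\in Y}s(X_A)=\prod_{e\in J_{\bar T}(Y)}\sigma_e$. Therefore
\begin{equation}\label{eq:cond}
\E[\Lambda_{Z,Z'}\mid\Omega]=\mathbf 1_H\prod_{A\in Y}g_A\prod_{e\in J_{\bar T}(Y)}\frac{2a_e}{1+c_e},
\end{equation}
where $H$ is the event that $w$ is constant on each path of $J_{\bar T}(Y)$, equal to $1$ at $Z$, and equal to $-1$ at $Z'$. If the pattern is not displayed, some path joins $Z$ to $Z'$ and $H$ is empty. This proves the first claim.

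For the second, note that $\Lambda_j$ is a function of $\Omega$ on $V_j$, the $\xi_e$ on its paths, and the errors at their ends. Thus, given $\Omega$, the variable $\Lambda_i$ is independent of the others, whose joint law depends only on $\Omega$ outside $V_i$. It follows that conditioning on $\Omega$ outside $V_i$ and on the other $\Lambda_j$ gives $\Lambda_i$ the same mean as conditioning on $\Omega$ outside $V_i$ alone.

The law of $\Omega$ is proportional to $\prod_e(1+c_e\omega_e)/2$. Each factor lies in $[\eta/2,1]$, because $(1+c_e)/2\ge a_e$. At most $3|V_i|$ edges meet $V_i$, so every configuration on $V_i$ has conditional probability at least $(\eta/2)^{3|V_i|}2^{-|V_i|}$. The event $H$ is one such configuration. Each product in \eqref{eq:cond} has at most $|V_i|$ factors, and the bound follows.
\end{IEEEproof}

\begin{ex}
The mean of $u(X_1)u(X_2)v(X_3)v(X_4)$ is $a_1a_2a_3a_4(1-c)/4$ on the quartet $12|34$ with central parameter $c$, and is zero on the other two quartets. This is one of Lake's invariants. Replacing the four leaves by four clades of any size multiplies the mean by a factor between $\beta^4$ and $1$.
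\end{ex}

\section{Separation of Tree Parameters}\label{sec:sep}

This section shows that a single site carries a fixed amount of information about the set of trees, however many taxa there are.

\begin{thm}\label{thm:sep}
Fix $\theta>1/\sqrt2$, $\eta>0$, $\pi>0$, and $r$. There are $K$ and $\delta>0$, independent of $n$, with the following property. If $\cT,\cT'$ are sets of at most $r$ trees that are not $K$-close, then, after possibly exchanging them, there is a function $\Psi:G^n\to[-1,1]$, depending only on the two sets, such that
\begin{equation}\label{eq:gap}
\E_P\Psi\ge3\delta,\qquad \E_{P'}\Psi\le\delta
\end{equation}
for all regular mixtures $P$ on $\cT$ and $P'$ on $\cT'$ with weights at least $\pi/2$.
\end{thm}

By Lemma \ref{lem:close}, this implies:

\begin{cor}
If $\theta>1/\sqrt2$, regular mixtures with weights at least $\pi$ on different pairs of trees are at total variation distance at least $\delta(\theta,\eta,\pi)>0$.
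\end{cor}

The proof divides the trees into clusters. We first show that sites from different clusters can be told apart almost perfectly. We then show that differences within a cluster are detected by patterns of bounded support, and finally that trees not separated by any pattern are close in TBR distance.

For a set $\cC$ of at least two trees, call the maximal clades common to all of them the \emph{atoms} of $\cC$. Their leaf sets partition $[n]$. Each $T\in\cC$ thus has a reduced tree $\bar T$ on the atoms. These reduced trees are distinct, so they have at least four leaves. A \emph{branch} at a vertex $x$ of a tree is a component left by deleting $x$.

\subsection{Trees That Differ in Many Places}

Let $b(T,S)$ be the number of minimal clades of $T$ that are not clades of $S$. If $T\ne S$, it is the number of cherries of $\bar T$ not containing leaf $n$, where we reduce by the atoms of $\{T,S\}$.

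\begin{lemma}\label{lem:cherry}
Suppose $T\ne S$ and $b=b(T,S)\ge b(S,T)$. Then there are $m\ge b/10^4>0$ quadruples $A_i,A_i',B_i,B_i'$ of atoms of $\{T,S\}$ such that $\{A_i,B_i\}$ is a cherry of $\bar T$ not containing $n$, while in $\bar S$ the $2m$ paths $A_iA_i'$ and $B_iB_i'$ are pairwise disjoint and have at most 9 vertices each.
\end{lemma}

\begin{IEEEproof}
Call a leaf $A$ of $\bar S$, with neighbor $x$, \emph{remote} if some branch at $x$ has no leaf within distance 7 of $x$. Choose such a branch, and let $V_A$ consist of its seven vertices at distance 1, 2, or 3 from $x$. These are internal vertices adjacent to no leaf.

Suppose remote leaves $A,A^*$ have neighbors $x\ne x^*$, and $z\in V_A\cap V_{A^*}$. Then $A^*$ is within distance 7 of $x$, so $x^*$ is not in the branch chosen at $x$. The path from $x^*$ to $z$ therefore passes through $x$. By symmetry the path from $x$ to $z$ passes through $x^*$, which is absurd. Hence each vertex lies in at most two of the sets $V_A$.

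A binary tree with $h$ cherries and at least four leaves has $h-2$ internal vertices adjacent to no leaf. For $\bar S$ we have $h\le b+1$, so fewer than $2b/7$ leaves are remote. Thus more than $5b/7$ of the cherries counted by $b$ have no remote member.

Let $\{A,B\}$ be one of these. By maximality of the atoms, $A$ and $B$ have different neighbors $x,y$ in $\bar S$. In the branch at $x$ containing neither $A$ nor $y$, choose a leaf $A'$ within distance 7 of $x$. Choose $B'$ in the same way at $y$. The paths $AA'$ and $BB'$ are disjoint and have at most 9 vertices each.

A vertex is within distance 8 of at most $3\cdot2^7$ leaves. So the paths of one quadruple meet those of at most $18\cdot3\cdot2^7=6912$ quadruples, itself included. A greedy choice gives at least $5b/(7\cdot6912)>b/10^4$ quadruples with disjoint paths.
\end{IEEEproof}

\begin{prop}\label{prop:far}
Let $\kappa=\gamma^{36}/(8\cdot10^4)$. If $b(T,S)\ge D$ or $b(S,T)\ge D$, where $D\ge1$, there is an event $E_{T,S}\subseteq G^n$ having probability at least $1-e^{-\kappa D}$ under every regular distribution on $T$, and at most $e^{-\kappa D}$ under every regular distribution on $S$.
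\end{prop}

\begin{IEEEproof}
Passing to the complement if necessary, assume $b(T,S)\ge b(S,T)$. Let $\Lambda_i$ be the statistic of the pattern $(\{A_i,A_i'\},\{B_i,B_i'\})$ from Lemma \ref{lem:cherry}. On $S$, Proposition \ref{prop:path} gives each $\Lambda_i$ conditional mean at least $\gamma^{18}$ given the others.

On $T$, let $x$ be the parent of $A_i$ and $B_i$, and condition on all states outside these two clades. Then $u(\hat X_{A_i})$ and $v(\hat X_{B_i})$ are independent, with means proportional to $u(X_x)$ and $v(X_x)$. Since $uv=0$ and the $4m$ atoms are distinct, $\Lambda_i$ has conditional mean zero given the others.

Let $E_{T,S}$ be the event that the average of the $\Lambda_i$ is at most $\gamma^{18}/2$, and apply the Hoeffding--Azuma inequality.
\end{IEEEproof}

\subsection{Trees That Differ in Few Places}

Let $D\ge1$ be a constant, to be chosen at the end of the section. Join $T,S\in\cT\cup\cT'$ when both $b(T,S)$ and $b(S,T)$ are less than $D$, and call the connected components \emph{clusters}. In this subsection and the next, $\cC$ is a cluster with at least two trees, and bars denote reduction by its atoms. Put
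$$\lambda(m)=m+2\log_2(2rD)+5.$$

\begin{lemma}\label{lem:short}
Let $T\in\cC$, and let $p_1,\dots,p_m$ be disjoint paths between leaves of $\bar T$. There are families $\cQ_1,\dots,\cQ_m$ of paths between leaves, each path having at most $\lambda(m)$ vertices, such that:
\begin{enumerate}
\item the endpoint pairs of the paths in $\cQ_i$ sum to the endpoint pair of $p_i$;
\item for $i\ne j$, the paths in $\{p_i\}\cup\cQ_i$ are disjoint from those in $\{p_j\}\cup\cQ_j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Direct a spanning tree of the graph on $\cC$ away from $T$. A cherry of $\bar T$ not containing $n$ gives a clade of $T$ that is not common to $\cC$, although its two children are. For some arc $U\to S$ it is a clade of $U$ but not of $S$, and so it is counted by $b(U,S)$. Hence $\bar T$ has at most $1+(2r-1)D\le2rD$ cherries.

If a branch at $x$ has no leaf within distance $d$ of $x$, it contains at least $2^{d-1}$ cherries. So every branch at $x$ has a leaf within distance $\log_2(2rD)+2$ of $x$.

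Each interior vertex of $p_i$ has one branch disjoint from $p_i$. Call it \emph{free} if it contains no other $p_j$; at most $m-1$ are not free. Choose a nearest leaf in each free branch. List these leaves in order along $p_i$, with the endpoints of $p_i$ first and last, and let $\cQ_i$ consist of the paths between consecutive leaves. These have at most $\lambda(m)$ vertices, and their endpoint pairs telescope.

The paths of $\cQ_i$ lie in $p_i$ and its free branches. For $j\ne i$, the union of $p_j$ and its free branches is connected and misses $p_i$, so it lies in a branch off $p_i$ that is not free. This gives the second claim.
\end{IEEEproof}

\smallskip

For an even set $Y\subseteq[n]$, let $\bar Y$ be the set of atoms containing an odd number of elements of $Y$. For $U\in\cC$, the set $J_U(Y)$ consists of $J_{\bar U}(\bar Y)$ together with edges inside atoms that do not depend on $U$. Thus if $(Z,Z')$ is displayed by $T\in\cC$ and by no tree of $\cS\subseteq\cC$, then $(\bar Z,\bar Z')$ is a pattern with the same property for the reduced trees. Conversely, a pattern on atoms lifts to one on taxa by choosing a taxon from each atom. So the inclusion $\cP(T)\subseteq\cP(\cS)$ can be tested on reduced trees.

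\begin{prop}\label{prop:witness}
Let $T\in\cC$ and $\cS\subseteq\cC$, with $1\le|\cS|\le r$ and $\cP(T)\not\subseteq\cP(\cS)$. Then some pattern on at most $4r$ atoms is displayed by $\bar T$ with support of size at most $L=2r\lambda(2r)$, and is displayed by no $\bar S$ with $S\in\cS$.
\end{prop}

\begin{IEEEproof}
Take a pattern $(Z,Z')$ displayed by $\bar T$ and by no $\bar S$. For each $S\in\cS$ choose an edge $e_S\in J_{\bar S}(Z)\cap J_{\bar S}(Z')$. Define a linear map $\Phi$ from even sets of atoms to $\mathbb F_2^{\cS}$ by letting $\Phi(Y)_S=1$ when $e_S\in J_{\bar S}(Y)$. Then $\Phi(Z)=\Phi(Z')=\mathbf 1$, the all-ones vector. Any pattern whose two sets both map to $\mathbf 1$ is displayed by no $\bar S$.

A vector in the span of a family in $\mathbb F_2^{\cS}$ is a sum of at most $r$ of its members. We may therefore keep at most $r$ paths of $J_{\bar T}(Z)$ whose endpoint pairs have images summing to $\mathbf 1$, and likewise for $Z'$. Apply Lemma \ref{lem:short} to these at most $2r$ disjoint paths.

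The images of the short paths arising from $Z$ again have $\mathbf 1$ in their span. So the endpoint pairs of at most $r$ of them sum to a set $Z_1$ with $\Phi(Z_1)=\mathbf 1$. Obtain $Z_1'$ from $Z'$ in the same way. The sets $J_{\bar T}(Z_1)$ and $J_{\bar T}(Z_1')$ lie in the unions of the chosen short paths, and these two unions are disjoint. Thus $(Z_1,Z_1')$ is the desired pattern.
\end{IEEEproof}

\subsection{From Patterns to Trees}

An \emph{agreement forest} for two trees is a partition of the leaves such that the trees agree on each part, and the subtrees spanned by the parts are disjoint in each tree. If there is one with $j$ parts, the trees are within $j-1$ TBR moves \cite{AS}. The conflicts used below resemble the leg-disjoint quartets of \cite{Deen}.

\begin{prop}\label{prop:tbr}
Let $T\in\cC$ and $\cS\subseteq\cC\setminus\{T\}$, with $|\cS|\le r$ and $\cP(T)\subseteq\cP(\cS)$. Then at least two trees of $\cS$ are within $K=4r^2\lambda(4r^2)$ TBR moves of $T$.
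\end{prop}

\begin{IEEEproof}
Let $S_0\in\cS$ be nearest to $T$, and suppose all other trees of $\cS$ are more than $K$ moves from $T$. The same then holds for the reduced trees. A \emph{conflict} for $S$ is a pair of disjoint paths between leaves of $\bar T$ such that the paths with the same endpoints in $\bar S$ share an edge. We build a family $F$ of disjoint paths, each with at most $\lambda(4r^2)$ vertices, by adding first one conflict for $S_0$ and then $2r$ conflicts for each other $S$. At every stage $F$ has at most $4r^2$ paths and at most $K$ vertices.

To add a conflict for $S$, delete the vertices of $F$ from $\bar T$. Partition the leaves according to the remaining components, making each deleted leaf a singleton. There are at most $K$ parts, and only one if $F$ is empty. So this is not an agreement forest for $\bar T$ and $\bar S$.

Either the trees induce different quartets on four leaves of one part, or two parts span intersecting subtrees of $\bar S$. In the latter case the subtrees share an edge, as $\bar S$ is binary. Either way there is a conflict $p,p'$ disjoint from $F$, with a shared edge $e$ in $\bar S$. Apply Lemma \ref{lem:short} to $F\cup\{p,p'\}$. By linearity of $J_{\bar S}$, some short path in the family of $p$ has endpoints separated by $e$, and likewise for $p'$. Add these two paths to $F$.

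At the end, let $Y$ be the set of endpoints of $F$, so that $M=M_{\bar T}(Y)$ consists of their pairs. Let $Z$ be a uniformly random union of pairs of $M$. Then $\bar T$ displays $(Z,Y\setminus Z)$. The tree $\bar S$ displays it only if $Z$ is a union of components of the graph $M\cup M_{\bar S}(Y)$.

Each conflict for $S$ contributes a pair of $M$ that is not in $M_{\bar S}(Y)$. These pairs lie on alternating cycles. A cycle with $j\ge2$ pairs of $M$ lies wholly inside or outside $Z$ with probability $2^{1-j}\le2^{-j/2}$. So the pattern is displayed by $\bar S_0$ with probability at most $1/2$, and by each other $\bar S$ with probability at most $2^{-r}$. Since $1/2+(r-1)2^{-r}<1$, some choice is displayed by none of them. This contradicts $\cP(T)\subseteq\cP(\cS)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sep}]
Since $L$ grows only logarithmically with $D$, we can choose $D$ so that
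$$2re^{-\kappa D}\le\delta:=\pi\gamma^L/8.$$
Take $K$ as in Proposition \ref{prop:tbr}. If $\cP(\cT\cap\cC)=\cP(\cT'\cap\cC)$ for every cluster $\cC$, that proposition shows that $\cT$ and $\cT'$ are $K$-close. So, after possibly exchanging them, there are a cluster $\cC$ and a tree $T\in\cT\cap\cC$ with $\cP(T)\not\subseteq\cP(\cS)$, where $\cS=\cT'\cap\cC$.

If $\cS$ is empty, put $\Lambda=1$. Otherwise let $\Lambda$ be the statistic of the pattern in Proposition \ref{prop:witness}. By Proposition \ref{prop:path}, for all regular parameters the mean of $\Lambda$ is at least $\gamma^L$ on $T$, nonnegative on every tree of $\cC$, and zero on every tree of $\cS$.

With $S$ ranging over the trees of $\cT\cup\cT'$ outside $\cC$, let
$$E=\bigcup_{U\in\cC}\ \bigcap_{S\notin\cC}E_{U,S}.$$
By Proposition \ref{prop:far}, $E$ has probability at least $1-\delta$ on each tree in $\cC$, and at most $\delta$ on each tree outside it. Set $\Psi=\mathbf 1_E\Lambda$. Its mean is within $\delta$ of that of $\Lambda$ on trees in $\cC$, and within $\delta$ of zero on the others. Hence $\E_{P'}\Psi\le\delta$ and $\E_P\Psi\ge\pi\gamma^L/2-\delta=3\delta$.
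\end{IEEEproof}

\section{Reconstruction of Tree Parameters}\label{sec:rec}

We can now prove the main result.

\begin{thm}\label{thm:main}
Fix $\theta>1/\sqrt2$, $\eta>0$, $\pi>0$, and $r$. There are constants $C,K$ and a randomized procedure such that the following holds for all $n\ge4$ and $0<\alpha<1$. Given a JC or K2P $\pi$-alignment with
$$k\ge C\log(n/\alpha)$$
sites on any set $\cT$ of at most $r$ binary trees, the procedure returns, with probability at least $1-\alpha$, a set $\hat\cT$ of at most $r$ trees that is $K$-close to $\cT$. In particular:
\begin{enumerate}
\item If $r=2$, then $\hat\cT=\cT$.
\item For every $r$, the sets $\hat\cT$ and $\cT$ display the same patterns, and hence the same quartets. Each tree of either set is within $K$ TBR moves of a tree of the other.
\item If the trees of $\cT$ are pairwise more than $2K$ TBR moves apart, then $\hat\cT=\cT$.
\end{enumerate}
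\end{thm}

Only $n^{O(K)}$ trees lie within $2K$ moves of a given one, while each tree shape has at least $n!/2^n$ distinct labellings. So the third case applies with high probability to independently labelled trees, as in \cite{MR}.

Applying Theorem \ref{thm:sep} to all sets of trees at once would require order $n\log n$ sites for the union bound. We first shorten the list of trees by trying every subset of a small sample, a device familiar from density estimation for mixtures \cite{ABM}. With $O(\log n)$ sites there are only polynomially many subsets.

Say that $T$ \emph{fits} a nonempty set of sites if, for every four disjoint clades $A,A',B,B'$ of $T$, the sample mean of
$$u(\hat X_A)u(\hat X_{A'})v(\hat X_B)v(\hat X_{B'})$$
behaves as follows. It exceeds $\gamma^{18}/2$ when the paths $AA'$ and $BB'$ between the roots are disjoint and have at most 9 vertices each. It is at most $\gamma^{18}/2$ when these paths meet.

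\begin{lemma}\label{lem:fit}
At most one tree fits any set of sites. If $j$ independent sites have regular distributions on $T$, then $T$ fits them except with probability at most $(2n)^4e^{-j\gamma^{36}/8}$.
\end{lemma}

\begin{IEEEproof}
For distinct trees, Lemma \ref{lem:cherry} gives four common clades whose paths are short and disjoint in one tree and meet in the other. So the trees cannot both fit. For the second claim, note that $T$ has fewer than $2n$ clades, and that four disjoint clades extend to a partition by adding single leaves. Now apply Proposition \ref{prop:path} and the Hoeffding--Azuma inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Choose a first batch of $k_1=\lceil C_1\log(n/\alpha)\rceil$ sites uniformly at random. Let $\mathcal L$ be the set of trees that fit some subset of this batch. By Lemma \ref{lem:fit}, $|\mathcal L|\le2^{k_1}$.

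By Hoeffding's inequality for sampling without replacement, each tree of $\cT$ has at least $\pi k_1/2$ sites in the batch, except with probability $re^{-\pi^2k_1/2}$. Applying Lemma \ref{lem:fit} to these sites, we can choose $C_1$ so that $\cT\subseteq\mathcal L$ with probability at least $1-\alpha/2$.

Call the nonempty subsets of $\mathcal L$ of size at most $r$ \emph{candidates}. There are at most $2^{rk_1}$ of them. For each two candidates that are not $K$-close, average their function $\Psi$ over the remaining sites. Declare the candidate with the larger mean in \eqref{eq:gap} the winner if this average exceeds $2\delta$, and the other the winner if not. Return any candidate that never loses, if there is one.

Take $C$ large enough that $k_1\le\pi k/2$. At least $k/2$ sites then remain, and the average of their distributions is a regular mixture on $\cT$ with weights at least $\pi/2$. Given the choice of batch, these sites are independent of $\mathcal L$. So if $\cT$ is a candidate, it loses some comparison with probability at most
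$$2^{rk_1}e^{-k\delta^2/4},$$
which is below $\alpha/2$ for large $C$. If $\cT$ never loses, then every candidate that never loses is $K$-close to $\cT$. The three consequences follow from the definition of closeness and Lemma \ref{lem:close}.
\end{IEEEproof}

\smallskip

Only the search for a tree that fits is computationally expensive. It can be replaced by any efficient method for a single tree.

\begin{cor}\label{cor:time}
In Theorem \ref{thm:main}, fix $\Delta>0$ and let $\alpha$ be a fixed negative power of $n$. Suppose that on each tree of $\cT$ at least $\pi k$ sites share one parameter vector, with $a_e\ge\theta$ and $\log a_e\in\Delta\mathbb Z$ on all edges. Then, with a larger constant $C$, the procedure can be made to run in time polynomial in $n$ and $k$.
\end{cor}

\begin{IEEEproof}
The $s$-coordinates of these sites are i.i.d.~samples from a 2-state symmetric model with discretized edge lengths and $\theta\le a_e\le1-\eta/2$. For such a model, \cite[Theorem 1]{DMR} gives a polynomial-time algorithm that finds the tree from $O(\log(n/\alpha))$ sites with error probability at most $\alpha/4r$. Form $\mathcal L$ by running it, with its time bound enforced, on each of the $2^{k_1}=n^{O(1)}$ subsets of the first batch. For large $C_1$, again $\cT\subseteq\mathcal L$ with probability at least $1-\alpha/2$.

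For two candidates, the clusters, atoms, and events $E_{U,S}$ are computable in polynomial time, and so is the list of patterns on at most $4r$ atoms. We can thus carry out the construction of $\Psi$ whenever some cluster has different pattern sets for the two candidates. We compare exactly these pairs. They include all pairs that are not $K$-close, and \eqref{eq:gap} holds for each, so the proof above applies.
\end{IEEEproof}

\section{Limits to Reconstruction}\label{sec:limits}

We now drop the assumption $\theta>1/\sqrt2$. We first show that the patterns are not an artifact of our method.

\begin{thm}\label{thm:complete}
Suppose $\theta<1-\eta/2$. If $\cP(\cT')\subseteq\cP(\cT)$, then some distribution is a finite regular K2P mixture with positive weights both on $\cT$ and on $\cT\cup\cT'$. Consequently, any function of the tree set that is identifiable for all such mixtures, with no bound on the number of classes or on the weights, depends only on $\cP(\cT)$.
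\end{thm}

\begin{IEEEproof}
We compute the linear span of the model on $T$, which is described in other terms in \cite{HP}. As $1,u,v,w$ form a basis for functions on $G$, the moments
$$\nu(Z,Z',W)=\E\prod_{i\in Z}u(X_i)\prod_{i\in Z'}v(X_i)\prod_{i\in W}w(X_i),$$
for disjoint $Z,Z',W\subseteq[n]$, are linear coordinates on $\mathbb R^{G^n}$. Let $V(\cT)$ be the subspace on which $\nu(Z,Z',W)=0$ unless $(Z,Z')\in\cP(\cT)$, and
\begin{equation}\label{eq:sym}
\nu(Z',Z,W)=(-1)^{|W|}\nu(Z,Z',W).
\end{equation}
Then $V(\cT)=\sum_{T\in\cT}V(\{T\})$.

K2P distributions are invariant under the maps sending each state $(s,t)$ to $(s,-t)$, or to $(t,s)$. The first gives \eqref{eq:sym}, and with the second it shows that $\nu$ vanishes unless $Z$ and $Z'$ are even. By Proposition \ref{prop:path}(1), whose proof for single leaves does not use the bound on $\theta$, the model on $T$ lies in $V(\{T\})$. Grouping coordinates by $Y=Z\cup Z'$ gives
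$$\dim V(\{T\})=\sum_{|Y|\text{ even}}2^{n-1-|Y|/2}.$$

On the other hand, for any even sets $Y,W$ we have the Fourier coordinate
$$\E\prod_{i\in Y}s(X_i)\prod_{i\in W}w(X_i)=\prod_{e\in J_T(Y)}a_e\prod_{e\in J_T(W)\setminus J_T(Y)}c_e.$$
The kernel of $W\mapsto J_T(W)\setminus J_T(Y)$ consists of the unions of pairs of $M_T(Y)$. So each $Y$ gives $2^{n-1-|Y|/2}$ distinct monomials. Distinct monomials are linearly independent on the nonempty open set of regular parameters with $2\theta<2a_e<1+c_e<2-\eta$ for all $e$. These parameters therefore give distributions spanning $V(\{T\})$.

Now let $P'$ be a finite regular mixture on $\cT'$ with positive weights. Since $P'\in V(\cT)$, we can write $P'=\sum_{i=1}^mx_iP_i$ with each $P_i$ regular on a tree of $\cT$. Allowing $x_i=0$, we may assume every tree of $\cT$ occurs. For small $\epsilon>0$,
$$\sum_i\frac1mP_i=\sum_i\Big(\frac1m-\epsilon x_i\Big)P_i+\epsilon P'$$
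is the required distribution. If $\cP(\cT)=\cP(\cT')$, an identifiable function thus takes the same value on $\cT$, on $\cT\cup\cT'$, and on $\cT'$.
\end{IEEEproof}

\begin{ex}
Consider the 5-taxon trees of \cite[Theorem 22]{APRS}:
\begin{gather*}
T_1=\{12|345,\ 123|45\},\quad T_2=\{13|245,\ 134|25\},\\
T_3=\{13|245,\ 123|45\}.
\end{gather*}
Every quartet of $T_3$ is displayed by $T_1$ or $T_2$. On five taxa, all patterns other than quartets are displayed by every tree. So some K2P distribution is a mixture both on $\{T_1,T_2\}$ and on $\{T_1,T_2,T_3\}$, and we may take all $a_e>\theta$. Grafting a fixed subtree with fixed parameters at one leaf gives examples with the same weights for all $n\ge5$. Thus the first conclusion of Theorem \ref{thm:main} fails for $r=3$ when $\pi$ is small.
\end{ex}

Finally, the sequence length and the range of $\theta$ in Theorem \ref{thm:main} are optimal already for one tree. This is essentially known \cite{Mossel,JM,DMR}, and we give the short argument for our setting.

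\begin{prop}
Recovering every single tree with probability at least $1/2$ requires $k\ge(1/2-o(1))\log_2n$ sites. If $\theta<1/\sqrt2$ and $\eta$ is sufficiently small, then along $n=2^{d+2}$, recovering every single tree from regular JC data with probability at least $2/3$ requires $n^{\Omega(1)}$ sites.
\end{prop}

\begin{IEEEproof}
The success probabilities of the $(2n-5)!!$ trees sum to at most the number $4^{nk}$ of alignments, which gives the first claim.

For the second, take a complete rooted binary tree of depth $d$, with JC parameter $\eta$ on pendant edges and $\theta$ elsewhere. For a root state $x$ and leaf states $y$, let $f(x)=P(y\mid x)/P(y)-1\in[-1,3]$. Put $\chi_d=\E\|f\|^2$, where inner products are averages over $G$. Then $\chi_1=O(\eta^2)$.

Join two such trees at a new root. Relative to the product of their leaf laws, the joint law has density $R=1+\theta^2\langle f_1,f_2\rangle\ge1/2$, and the new function is
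$$f=\frac{\theta f_1+\theta f_2+\theta^2(f_1f_2-\langle f_1,f_2\rangle)}R.$$
Under the product law $f_1$ and $f_2$ are independent with mean zero. Expanding $R\|f\|^2$ gives $\chi_{d+1}\le2\theta^2\chi_d+O(\chi_d^{3/2})$. For small $\eta$, then, $\chi_d$ decays geometrically.

Each law $P(\cdot\mid x)$ is within $\sqrt{\chi_d}$ of $P$ in total variation. Attach four copies of the rooted tree to the leaves of a quartet. Whichever quartet is used, the resulting site distribution is within $4\sqrt{\chi_d}$ of $P^{\otimes4}$. So $k$ sites from two such trees have laws within $8k\sqrt{\chi_d}=kn^{-\Omega(1)}$ of each other, and the claim follows.
\end{IEEEproof}

\end{document}
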